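# ALMOST FIRST ORDER CONVERGENCE OF STEP-FUNCTION APPROXIMATIONS UNDER QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract**

For continuous programming and optimal control, under Robinson's condition and quadratic growth, Craven obtained the error $O(n^{-1/2})$ for step-functions on $n$ equal intervals. We obtain $O(n^{-1+\epsilon})$ in $L^2$, and $O(n^{-2+\epsilon})$ in the optimal value, for every $\epsilon>0$. We assume that the data are $C^2$ and the optimal control is continuous. The pointwise constraint is given by a closed convex semialgebraic set, satisfies Robinson's condition with respect to the control, and is imposed at the midpoints of the intervals. No independence of constraints or Legendre condition is needed. Examples show that $n^\epsilon$ cannot be replaced by one power of $\log n$ valid for all such problems, and that splines of higher degree on the same mesh do not raise the worst-case exponent. The error can be of order $n^{-1/2}$ if the data are only $C^{1,1}$, or if the constraint is imposed at all times.

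## 1. Introduction

Suppose that a minimization over functions on $[0,1]$ is restricted to step-functions on $n$ equal intervals. Craven [5, Theorem 1 and the Remarks after it] bounded the error in the minimum point, assuming Robinson's stability condition and a uniform approximation property. The bound is $O(1/n)$ if the objective grows linearly away from the minimum, and $O(n^{-1/2})$ if it grows quadratically. He also asked what splines of higher order might gain.

Quadratic growth is the usual case, and $1/2$ is then the best exponent for general perturbations (see [2, Chapter 4]). Order one has been proved under stronger hypotheses. For Euler's scheme with mixed constraints, [7] and [9] assume independent active constraint gradients and a coercive second variation. In [3], for control constraints, strong subregularity of the optimality system is assumed. We know of no published improvement of the exponent $1/2$, for moving or mixed constraints, under Robinson's condition and quadratic growth.

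A simple example shows what can happen:
$$\text{Minimize }\int_0^1 z(t)\,dt\quad\text{subject to}\quad z\ge y^2-t,\quad z\ge t-y^2,\quad y\ge0 .$$
Both hypotheses hold at the minimum $(\sqrt t,0)$. Yet every step-function is at $L^2$ distance at least $cn^{-1}\sqrt{\log n}$ from $\sqrt t$. So no theorem giving order one can cover this problem.

Theorem 1 shows that every order less than one does hold, for $C^2$ data, a continuous optimal control, and semialgebraic convex constraint sets imposed at midpoints. Mixed and terminal constraints are allowed, but pure state constraints are not. Theorem 2 shows the limits of this result.

The proof has two parts. Section 3 bounds the oscillation of the optimal control. It follows Yomdin's scheme [14] of replacing smooth data by Taylor polynomials, using a uniform semialgebraic bound, and iterating over scales. Related regularity results for roots of polynomials are in [8] and [10]. Section 4 bounds the discretization error by this oscillation. Its main step mixes the discrete control with a rearrangement of the optimal control, so that first order constraint errors cancel.

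## 2. The problem and its approximation

Consider, for $u\in L^\infty([0,1];\mathbf R^d)$, the problem
$$\begin{aligned}&\text{Minimize } J(u):=\Phi(x(1))+\int_0^1f(x,u,t)\,dt\quad\text{subject to}\\ &\dot x=m(x,u,t),\quad x(0)=x_0,\quad g(x,u,t)\in K\ \text{ a.e.},\quad e(x(1))\in Q.\end{aligned}\tag{P}$$
Here $K\subset\mathbf R^k$ and $Q\subset\mathbf R^l$ are closed convex sets. Denote the state by $x_u$. Let $G(u):=(g(x_u,u,\cdot),e(x_u(1)))\in L^\infty\times\mathbf R^l$, and write the constraints as $G(u)\in\mathcal C$.

Put $h:=1/n$. Divide $[0,1]$ into closed cells $I_1,\dots,I_n$ of length $h$, with midpoints $t_j$. Let $U_n$ be the space of controls constant on the interior of each cell. Problem $(\mathrm P_n)$ is (P) with $u\in U_n$, and with $g\in K$ required only at $t_1,\dots,t_n$. The differential equation and the integral are not discretized.

Let $\bar u$ be a **continuous** feasible control for (P), with state $\bar x$. Put $\bar z:=(\bar x,\bar u)$. Consider the following hypotheses.

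**(H1)** The functions $f,m,g,e,\Phi$ have locally Lipschitz first derivatives.

**(H2)** Robinson's condition holds:

- (a) $0\in\operatorname{int}[g(\bar z(t),t)+g_u(\bar z(t),t)\mathbf R^d-K]$ for each $t$;
- (b) $0\in\operatorname{int}[G(\bar u)+G'(\bar u)L^\infty-\mathcal C]$.

**(H3)** For some $c_0,\delta_0>0$, every feasible $u$ with $\|u-\bar u\|_\infty\le\delta_0$ satisfies $J(u)\ge J(\bar u)+c_0\|u-\bar u\|_2^2$.

**(H4)** The functions $f,m,g$ are $C^2$, and $K$ is semialgebraic.

Thus (H4) allows inequalities, equalities, second-order cone constraints and matrix inequalities. Hypotheses (H1)–(H3) are assumed throughout Sections 2–5.

By adjoining $t$ and the running cost to the state, we may assume that $f=0$ and that $m,g$ do not depend on $t$. Only a neighbourhood of the curve $\bar z$ matters. After a cutoff, the data and their first derivatives are therefore bounded and Lipschitz. By Gronwall's inequality,
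$$\|x_u-x_v\|_\infty+|J(u)-J(v)|\le C\|u-v\|_1 .$$
The letter $C$ denotes constants independent of $n$ and of the controls.

Let $\pi_n(t):=t_j$ on $I_j$, and let $\Pi_n$ denote averaging over cells. For $n=\infty$, both are identity maps, $U_\infty:=L^\infty$, and $(\mathrm P_\infty)$ is (P). Define
$$\rho_n(u):=\operatorname{dist}(g(x_u\circ\pi_n,u),K),\qquad R_n(u):=\|\rho_n(u)\|_1+\operatorname{dist}(e(x_u(1)),Q).$$

**LEMMA 1.** *There are $\delta_1>0$, $n_0$ and $C$ with the following property. If $n_0\le n\le\infty$, $u\in U_n$ and $\|u-\bar u\|_\infty\le\delta_1$, then $(\mathrm P_n)$ has a feasible control $u'$ with*
$$|u'-u|\le C\,(\rho_n(u)+R_n(u))\quad\text{a.e.}$$

PROOF. Let $G_n(u):=(g(x_u\circ\pi_n,u),e(x_u(1)))$. Let $r(u)$ be its distance from $\mathcal C$ in the maximum norm. This is small when $\delta_1$ and $1/n_0$ are small. We first find a feasible control within $Cr(u)$ of $u$ in $L^\infty$, by the Lyusternik–Graves iteration.

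By (H2b) and the Robinson–Ursescu open mapping theorem [2, Theorem 2.70], there is $\kappa>0$ such that, whenever $\|y\|\le\kappa$, some $v$ with $\|v\|_\infty\le1$ satisfies
$$G(\bar u)+G'(\bar u)v-y\in\mathcal C.$$
Averaging the first component preserves $\mathcal C$. Also
$$\big\|G_n(u)+G_n'(\tilde u)\Pi_nv-\Pi_n[G(\bar u)+G'(\bar u)v]\big\|\le\kappa/4\tag{1}$$
for all $\|v\|_\infty\le1$, if $n$ is large and $u,\tilde u\in U_n$ are uniformly close to $\bar u$. Indeed, the coefficients along $\bar z$ are uniformly continuous. Hence $\int_0^tm_u(\bar z)(v-\Pi_nv)\to0$ uniformly in $t$ and $v$, and the linearized states for $v$ and $\Pi_nv$ are uniformly close.

Suppose $r:=r(u)>0$. By pointwise projection, write $G_n(u)=\zeta+w$, with $\zeta\in\mathcal C$ and $\|w\|=r$. For finite $n$, the first component of $w$ is a step-function. Put $s:=r/\kappa\le1/4$, and choose $v$ for $y:=-w/s$. By (1), for some $\zeta'\in\mathcal C$ and $\|w'\|\le\kappa/4$,
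$$G_n(u+s\Pi_nv)=(1-s)(\zeta+w)+s(\zeta'+y+w')=(1-s)\zeta+s\zeta'-sw+sw'.$$
So $r(u+s\Pi_nv)\le r/2$. On iterating, the controls stay within $2r/\kappa$ of $u$, and converge to a feasible control.

Next use (H2a), Robinson's stability theorem [11], [2, Theorem 2.87], and compactness of the curve $\bar z$. For $(x,v)$ near this curve, there is $v'$ with
$$g(x,v')\in K,\qquad |v'-v|\le C\operatorname{dist}(g(x,v),K).$$
Apply this at $(x_u(\pi_nt),u(t))$, making one choice per cell, or a measurable selection if $n=\infty$. This gives $u^1\in U_n$ with $|u^1-u|\le C\rho_n(u)$. The state changes by at most $C\|\rho_n(u)\|_1$, so $r(u^1)\le CR_n(u)$. Now apply the first part to $u^1$. ∎

**LEMMA 2.** *There are $\delta,c,\Lambda>0$ such that*
$$J(u)+\Lambda R_\infty(u)\ge J(\bar u)+c\|u-\bar u\|_2^2\qquad(\|u-\bar u\|_\infty\le\delta).\tag{2}$$
*There is also a Lipschitz function $p$ such that, with*
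$$H(v,t):=p(t)\cdot m(\bar x(t),v),\qquad F(v,t):=H(v,t)+\Lambda\operatorname{dist}(g(\bar x(t),v),K),$$
*we have*
$$F(v,t)\ge F(\bar u(t),t)+c|v-\bar u(t)|^2\qquad(0\le t\le1,\ |v-\bar u(t)|\le\delta).\tag{3}$$

PROOF. Take $u'$ from Lemma 1 with $n=\infty$. Then $\|u'-u\|_\infty\le C\delta$ and $\|u'-u\|_1\le CR_\infty(u)$, so $\|u'-u\|_2^2\le CR_\infty(u)$. For small $\delta$, (H3) applies to $u'$. This gives (2) with $c=c_0/2$.

We use Clarke's maximum principle [4, Theorem 5.2.1] in the following form. Suppose $\bar u$ minimizes $\Psi(x(1))+\int L(x,u,t)\,dt$, subject only to the differential equation, the initial condition and $|u(t)-\bar u(t)|\le\delta$. Suppose the data are continuous, and uniformly Lipschitz in $x$. Then there is a Lipschitz $p$ such that, for almost all $t$, $\bar u(t)$ minimizes $p(t)\cdot m(\bar x(t),\cdot)+L(\bar x(t),\cdot,t)$ on this ball. The cost multiplier is $1$ because the right endpoint is free.

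By (2), this applies with
$$\Psi=\Phi+\Lambda\operatorname{dist}(e,Q),\qquad L=\Lambda\operatorname{dist}(g,K)-c|u-\bar u(t)|^2.$$
So (3) holds for almost all $t$, and hence by continuity for all $t$. ∎

## 3. Paths of minimizers

Let $\operatorname{osc}(y,I)$ denote the diameter of $y(I)$, and define
$$E_n:=h^2+h\sum_{j=1}^n\operatorname{osc}(\bar u,I_j)^2.$$
The function $F$ is Lipschitz in $t$. Adding two instances of (3), for nearby $s$ and $t$, gives
$$|\bar u(s)-\bar u(t)|^2\le C|s-t|.\tag{4}$$
Thus $E_n\le C/n$. To do better, compare $F$ with a model
$$P(v,\sigma):=q_0(v)+\Lambda\operatorname{dist}(q(v)+\sigma\alpha,K).$$
Here $\alpha\in\mathbf R^k$, and $q_0,q$ are polynomial maps of degree at most two. Let $L\ge1$ satisfy $|q_0''(w,w)|+\Lambda|q''(w,w)|\le L|w|^2$ for all $w$. Let $B$ be a closed ball of radius $a$. Consider a path $y(\sigma)\in B$ such that, for some $\eta\ge0$,
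$$P(v,\sigma)\ge P(y(\sigma),\sigma)+c|v-y(\sigma)|^2-\eta\qquad(v\in B).\tag{5}$$

**LEMMA 3.** *Assume (5) for $|\sigma|\le1$. Put $V(\sigma):=P(y(\sigma),\sigma)$ and*
$$D:=V(1)+V(-1)-2V(0),\qquad b:=D+3(2La^2+\eta).$$
*Then $b\ge0$ and, with $C_1$ depending only on $c$,*
$$|y(\sigma)-y(\sigma')|^2\le C_1(b|\sigma-\sigma'|+\eta)\qquad(|\sigma|,|\sigma'|\le\tfrac12).\tag{6}$$

PROOF. Let $\sigma=(1-\theta)\sigma_1+\theta\sigma_2$, with $0\le\theta\le1$. Take $v=(1-\theta)y(\sigma_1)+\theta y(\sigma_2)$ in (5). Since the distance to $K$ is convex and 1-Lipschitz,
$$V(\sigma)+c|v-y(\sigma)|^2\le(1-\theta)V(\sigma_1)+\theta V(\sigma_2)+2L\theta a^2+\eta.\tag{7}$$
Subtracting an affine function from $V$ changes neither (7) nor $D$. So assume $V(\pm1)=0$.

Put $\beta:=2La^2+\eta$. Then (7) gives $V\le\beta$, so $D=-2V(0)\ge-2\beta$ and $b\ge\beta$. It also gives
$$2V(0)\le V(\sigma)+V(-\sigma)+2\beta,$$
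so $V\ge-b$.

In proving (6) we may assume $V(\sigma')\le V(\sigma)$. Take $\sigma_1=\sigma'$, and take $\sigma_2=\pm1$ so that $\sigma$ lies between them. Then $\theta\le2|\sigma-\sigma'|$, and (7) gives $c|v-y(\sigma)|^2\le2\theta b+\eta$. Finally $|v-y(\sigma')|\le2\theta a$ and $a^2\le b$. ∎

**LEMMA 4.** *Let $K$ be semialgebraic. Assume (5) for $|\sigma|\le\frac12$, and (6) with some $b\ge0$. Divide $[-\frac12,\frac12]$ into $M\ge2$ equal closed intervals $I'$. Then*
$$\sum_{I'}\operatorname{osc}(y,I')^2\le C\Big(b\,\frac{\log M}{M}+M\eta\Big),$$
*where $C$ depends only on $c,C_1,d,\Lambda$ and $K$.*

PROOF. We use a standard consequence of $C^2$ cell decomposition and uniform finiteness [6, Chapters 3 and 7]. If $\varphi(\sigma,\zeta)$ is a real semialgebraic function, there is $N$ such that, for each parameter $\zeta$, removing at most $N$ points from the line leaves intervals on each of which $\varphi(\cdot,\zeta)$ is convex or concave.

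Let $w(\sigma)$ be the lexicographically least minimizer of $P(\cdot,\sigma)$ on $B$. It is jointly semialgebraic in $\sigma$, the coefficients of $q_0,q,\alpha$, and the centre and radius of $B$. So there is a set $Z\ni\pm\frac12$, of uniformly bounded cardinality, between consecutive points of which each coordinate of $w$ is convex or concave.

By (5), $c|w-y|^2\le\eta$. Hence $w$ also satisfies (6), with a larger constant. In particular,
$$\operatorname{osc}(w,I')^2\le C(b/M+\eta)\quad\text{for every }I'.$$

Now suppose $\operatorname{dist}(I',Z)>i/M$, for an integer $i\ge1$. For each coordinate of $w$, the slope of any chord over $I'$ lies between the slopes of the chords over the two adjacent intervals of length $i/M$. Therefore
$$\operatorname{osc}(w,I')^2\le Ci^{-2}(bi/M+\eta)\le C\big(b/(iM)+\eta\big).$$
For each $i\ge0$, boundedly many $I'$ have distance from $Z$ in $[i/M,(i+1)/M]$. Summing gives the stated bound for $w$. Replacing $w$ by $y$ changes the bound by a constant factor and an added term $CM\eta$. ∎

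**LEMMA 5.** *Assume also (H4). Then $E_n\le C_\epsilon n^{-2+\epsilon}$ for every $\epsilon>0$.*

PROOF. Put $S_n:=n^2E_n\ge1$. For large $n$, define
$$u_j:=\bar u(t_j),\qquad W_j:=[t_j-h,t_j+h]\cap[0,1],\qquad a_j:=h+\operatorname{osc}(\bar u,W_j).$$
Let $B_j$ be the ball with centre $u_j$ and radius $a_j\le\delta/2$. Then
$$\sum_j a_j^2\le CS_n/n,\qquad h\sum_ja_j\le C\sqrt{S_n}/n.\tag{8}$$

Define a model $P_j$ as follows. Let $q_0$ and $q$ be the second order Taylor polynomials at $u_j$ of $H(\cdot,t_j)-H(u_j,t_j)$ and $g(\bar x(t_j),\cdot)$ respectively. Let $\alpha:=h\,g_x(\bar z(t_j))\dot{\bar x}(t_j)$. The bound $L$ can be taken independent of $j$ and $n$.

The gradient $H_v$ is Lipschitz in $t$. Also
$$\partial_t[g(\bar x(t),v)]=g_x(\bar x(t),v)\,m(\bar z(t))$$
varies by at most $Ca_j$ on $B_j\times W_j$. Hence, for $v\in B_j$ and $t=t_j+h\sigma\in W_j$,
$$|F(v,t)-H(u_j,t)-P_j(v,\sigma)|\le\eta_j/2,\qquad \eta_j:=C(\omega_na_j^2+ha_j).\tag{9}$$
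Here $\omega_n$ is the modulus of continuity of $m_{uu}$ and $g_{uu}$, evaluated at $\max_ja_j$, so $\omega_n\to0$. By (3) and (9), the path $y(\sigma):=\bar u(t_j+h\sigma)$ satisfies (5), with $\eta=\eta_j$.

For $j=1$ and $j=n$, (4) gives (6) with $b_j=h$. For the other $j$, Lemma 3 gives (6) with $b_j=D_j+3(2La_j^2+\eta_j)$.

To sum the $D_j$, put $\beta_{ij}:=H(u_i,t_i)-H(u_j,t_i)$ for $|i-j|=1$. By (9),
$$D_j\le\beta_{j+1,j}+\beta_{j-1,j}+2\eta_j.$$
Since $H_v$ is Lipschitz in $t$,
$$\beta_{j+1,j}+\beta_{j,j+1}\le Cha_j.$$
Moreover, each $\beta_{ij}\le Ch$, because (3) gives
$$H(u_i,t_i)=F(u_i,t_i)\le F(u_j,t_i)\le H(u_j,t_i)+Ch.$$
In $\sum_{j=2}^{n-1}D_j$, all the terms $\beta_{ij}$ pair off except $\beta_{12}$ and $\beta_{n,n-1}$. With (8), this yields
$$\sum_jb_j\le CS_n/n,\qquad\sum_j\eta_j\le C(\omega_nS_n+\sqrt{S_n})/n.$$

Apply Lemma 4 on each cell, sum, and multiply by $Mn$. Since $M^2\sqrt{S_n}\le S_n+M^4$, we obtain
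$$S_{Mn}\le C_0(\log M+M^2\omega_n)S_n+C_0M^4,\tag{10}$$
with $C_0$ independent of $M$ and $n$.

Given $\epsilon$, fix $M$ with $C_0(\log M+1)\le M^\epsilon$. Then fix a large $n_1$ such that $M^2\omega_n\le1$ for $n\ge n_1$. Iterating (10) gives $S_{n'}\le C_\epsilon (n')^\epsilon$ for every $n'=M^in_1$.

For any $n\ge n_1$, choose such an $n'$ in $[n,Mn)$. Each cell of the coarser mesh is covered by at most $M+1$ cells of the finer mesh, and each finer cell is used at most twice. So $S_n\le2(M+1)S_{n'}$, which proves the lemma. ∎

REMARK. Since $\int_0^{1-s}|\bar u(t+s)-\bar u(t)|^2dt\le4E_n$ for $0<s\le h$, the control $\bar u$ lies in every Sobolev space $H^\gamma$ with $\gamma<1$. The example in Section 1 shows that it need not lie in $H^1$.

## 4. Comparison with step-functions

This section does not use (H4). Lemma 6 uses cell averages; matching local integrals of the control in this way is a known device (see [13]).

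**LEMMA 6.** *For large $n$, problem $(\mathrm P_n)$ has a feasible control $u_n^*$ with $J(u_n^*)\le J(\bar u)+CE_n$, and $\|u_n^*-\bar u\|_\infty\to0$.*

PROOF. Let $u:=\Pi_n\bar u$ and $A_j:=h+\operatorname{osc}(\bar u,I_j)$, so that $h\sum A_j^2\le2E_n$. On $I_j$,
$$m(\bar x,\bar u)-m(\bar x,u)=m_u(\Pi_n\bar z)(\bar u-u)+O(A_j^2).$$
The first term on the right has mean zero on $I_j$. So the integral $\phi(t)$ of the left side over $[0,t]$ satisfies
$$|\phi|\le C(E_n+A_j^2)\ \text{ on }I_j,\qquad |\phi(1)|+\|\phi\|_1\le CE_n.$$
Gronwall's inequality gives $|x_u(t)-\bar x(t)|\le|\phi(t)|+C\|\phi\|_1$.

On $I_j$ we also have $|\Pi_n\bar x-\bar x(t_j)|\le ChA_j$ and $|g(\Pi_n\bar z)-\Pi_ng(\bar z)|\le CA_j^2$. By convexity, $\Pi_ng(\bar z)\in K$. It follows that
$$\rho_n(u)\le C(E_n+A_j^2)\ \text{ on }I_j,\qquad R_n(u)+|J(u)-J(\bar u)|\le CE_n.$$
Lemma 1 supplies $u_n^*$, with $\|u_n^*-u\|_1\le CE_n$ and $\|u_n^*-u\|_\infty\to0$. ∎

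A control feasible for $(\mathrm P_n)$ may violate the constraint of (P) by an amount of order $h$ on most of $[0,1]$. Inserting it directly in (2) would give only the exponent $1/2$. The next proof cancels this violation.

**LEMMA 7.** *There are $c',C>0$ such that, for large $n$, every $u$ feasible for $(\mathrm P_n)$ with $\|u-\bar u\|_\infty\le\delta$ satisfies*
$$J(u)\ge J(\bar u)+c'\|u-\bar u\|_2^2-CE_n.$$

PROOF. Let $M\ge3$ be an odd integer, to be fixed at the end. Put $\theta:=1/M$, and let $n>M$. Constants $C$ do not depend on $M$, while constants $C_M$ may.

*A rearrangement.* On the interior of $I_j$, put $\tau_0(t):=t_j+M(t-t_j)$. Obtain $\tau$ from $\tau_0$ by reflecting values outside $[0,1]$ in the nearer endpoint. Then $|\tau(t)-t|\le Mh$.

Each cell is stretched over $M$ cells. The coverings of a cell that are missing near an endpoint are supplied exactly by the reflection. Thus almost every point has $M$ preimages, at each of which $|\tau'|=M$. So $\tau$ preserves Lebesgue measure.

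Define
$$A(t):=h+\operatorname{osc}\big(\bar u,[t-Mh,t+Mh]\cap[0,1]\big),\qquad r(t):=\int_0^t(\dot{\bar x}\circ\tau-\dot{\bar x})\,ds.$$
Then $\int A^2\le C_ME_n$, $|\bar z\circ\tau-\bar z|\le C_MA$, and $r(1)=0$.

The image under $\tau$ of Lebesgue measure on $[0,t]$ has mass $t$ and density at most $1$. This density agrees with the indicator of $[0,t]$ outside $[t-Mh,t+Mh]$. Subtracting the constant $\dot{\bar x}(t)$ from both integrands in $r(t)$ therefore gives
$$|r(t)|\le C_MhA(t).\tag{11}$$

*A mixture.* Write $x:=x_u$, $z:=(x,u)$, $z^\circ:=(x\circ\pi_n,u)$ and $\Delta:=\|u-\bar u\|_2$. Let $X(t):=x_0+\int_0^tm(z^\circ)\,ds$. By the midpoint rule, $\|X-x\|_\infty\le Ch^2$. Define
$$(\xi,\hat u):=(1-\theta)z^\circ+\theta\,\bar z\circ\tau,\qquad y:=(1-\theta)X+\theta(\bar x+r).$$
For large $n$, $\|\hat u-\bar u\|_\infty\le\delta$. Below, $T$ stands for any bound of the form $C\theta\Delta^2+C_ME_n$.

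If $\varphi$ has a Lipschitz derivative, then
$$|\varphi((1-\theta)a+\theta b)-(1-\theta)\varphi(a)-\theta\varphi(b)|\le C\theta|a-b|^2.\tag{12}$$
Now $\|x-\bar x\|_\infty\le C\Delta$, so $\|z^\circ-\bar z\circ\tau\|_2^2\le C\Delta^2+C_ME_n$. Both $g(z^\circ)$ and $g(\bar z\circ\tau)$ lie in $K$, and
$$\dot y=(1-\theta)m(z^\circ)+\theta m(\bar z\circ\tau).$$
Hence (12) gives
$$\|\dot y-m(\xi,\hat u)\|_1+\|\operatorname{dist}(g(\xi,\hat u),K)\|_1\le T.\tag{13}$$

*The cancellation.* We have
$$\xi-y=(1-\theta)(x\circ\pi_n-X)+\theta(\bar x\circ\tau-\bar x)-\theta r.$$
On a cell $I_j$ where $\tau=\tau_0$, we have $\theta(\tau(t)-t)=(1-\theta)(t-t_j)$. There the first two terms are
$$-(1-\theta)(t-t_j)\,m(z(t))+O(h^2)\quad\text{and}\quad(1-\theta)(t-t_j)\,m(\bar z(t))+O(C_MhA(t)).$$
With (11), this gives $|\xi-y|\le Ch|z-\bar z|+C_MhA$ on such cells. There are fewer than $M$ other cells, and on these $|\xi-y|\le C_Mh$. Since $h\Delta\le\theta\Delta^2+Mh^2$,
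$$\|\xi-y\|_1\le Ch\Delta+C_ME_n\le T.$$

So (13) remains true with $y$ in place of $\xi$. Gronwall's inequality then gives $\|x_{\hat u}-y\|_\infty\le T$. Also
$$y(1)=(1-\theta)x(1)+\theta\bar x(1)+O(h^2).$$
Applying (12) to $e$ and $\Phi$, we obtain
$$R_\infty(\hat u)\le T,\qquad J(\hat u)-J(\bar u)\le(1-\theta)(J(u)-J(\bar u))+T.$$

Finally, $\|\hat u-\bar u\|_2^2\ge\frac29\Delta^2-C_ME_n$, because $1-\theta\ge\frac23$. So (2), applied to $\hat u$, gives
$$\tfrac29c\Delta^2\le(1-\theta)(J(u)-J(\bar u))+C\theta\Delta^2+C_ME_n.$$
Fix $M$ so large that $C\theta\le c/9$. ∎

## 5. Convergence of the minimum

**THEOREM 1.** *Let $\bar u$ be a continuous feasible control for (P), and assume (H1)–(H3). There is $\delta>0$ such that, for large $n$, $J$ attains a minimum over the feasible controls of $(\mathrm P_n)$ with $\|u-\bar u\|_\infty\le\delta$. Every such minimizer $\bar u_n$, with state $\bar x_n$, satisfies*
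$$\|\bar u_n-\bar u\|_2^2+\|\bar x_n-\bar x\|_\infty^2+n^{-1}\|\bar u_n-\bar u\|_\infty^2+|J(\bar u_n)-J(\bar u)|\le CE_n.\tag{14}$$
*If (H4) also holds, then $\bar u_n$ is a local minimum of $(\mathrm P_n)$ for large $n$, and for every $\epsilon>0$*
$$\|\bar u_n-\bar u\|_2+\|\bar x_n-\bar x\|_\infty\le C_\epsilon n^{-1+\epsilon},$$
$$|J(\bar u_n)-J(\bar u)|\le C_\epsilon n^{-2+\epsilon},\qquad\|\bar u_n-\bar u\|_\infty\le C_\epsilon n^{-1/2+\epsilon}.$$

PROOF. Take $\delta$ from Lemma 2. The set of controls in question is compact, and is nonempty by Lemma 6. So a minimizer exists. Lemmas 6 and 7 give
$$c'\|\bar u_n-\bar u\|_2^2-CE_n\le J(\bar u_n)-J(\bar u)\le CE_n.$$
This bounds the first and last terms of (14). The second term is bounded by Gronwall's inequality. Since $\bar u_n$ is constant on $I_j$, on that cell
$$|\bar u_n-\bar u|^2\le2n\|\bar u_n-\bar u\|_2^2+2\operatorname{osc}(\bar u,I_j)^2\le CnE_n.$$
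This proves (14).

Under (H4), Lemma 5 gives the rates. In particular $\|\bar u_n-\bar u\|_\infty<\delta$ for large $n$, so the added restriction is inactive. ∎

REMARKS. If $\bar u\in H^1$, then $E_n\le Cn^{-2}$. So (14) gives order exactly one, without (H4).

This includes the case of linear growth, even in the weak form $J(u)\ge J(\bar u)+c_0\|u-\bar u\|_1$. The proof of Lemma 2 then gives (3) with $|v-\bar u(t)|$ in place of its square, and the argument for (4) shows that $\bar u$ is Lipschitz.

Continuity of $\bar u$ cannot be omitted. For $f=(u^2-1)^2$ without constraints, the control $\operatorname{sgn}(t-\frac13)$ satisfies (H1)–(H4). Its distance from $U_n$ has order $n^{-1/2}$ when $3$ does not divide $n$.

## 6. Continuous programming and optimal control

The two problems treated in [5] are special cases of (P). The continuous programming problem has no state:
$$\text{Minimize }\int_0^1f(u(t),t)\,dt\quad\text{subject to}\quad g(u(t),t)\in K.\tag{CP}$$
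The optimal control problem (OC) is (P) with no terminal constraint, and with a control set $\Gamma(t)$, which we take in the form $\{v:g(v,t)\in K\}$.

**COROLLARY.** *In (CP) or (OC), let the data be $C^2$, and let $K$ be closed, convex and semialgebraic. Let a continuous minimum point $\bar u$ satisfy Robinson's condition (H2b) and quadratic growth (H3). Then, for large $n$, the midpoint problems have local minima $\bar u_n$ with $\|\bar u_n-\bar u\|_2=O(n^{-1+\epsilon})$ for every $\epsilon>0$.*

PROOF. Only (H2a) needs checking. For each small constant $y\in\mathbf R^k$, (H2b) gives a bounded function $v$ with
$$g(\bar u(t),t)+g_u(\bar u(t),t)v(t)-y\in K\quad\text{a.e.}$$
By continuity and compactness, this inclusion has a solution $v$ at every $t$. Now apply Theorem 1. ∎

Thus every exponent less than $1$ replaces the exponent $1/2$ of [5], and the uniform approximation hypothesis is not needed. In exchange, we assume a continuous minimum point and two continuous derivatives, and we specify where the constraint is imposed. The next section shows that the last two requirements, like the first, cannot simply be dropped.

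## 7. Limits on the convergence rate

Call a function a *spline of degree $\nu$* if it is a polynomial of degree at most $\nu$ on each cell. No matching conditions are imposed.

**THEOREM 2.** *There are problems (CP), with $K$ an orthant and $\bar u$ continuous, having the following properties for large $n$.*

*(a) For each integer $r\ge1$, a problem satisfies (H1)–(H4), and every $u\in U_n$ has*
$$\|u-\bar u\|_2\ge c\,n^{-1}(\log n)^{(r+1)/4}.$$
*For $r=1$ the data are polynomials, and every spline of degree $\nu$ has $L^2$ error at least $c_\nu/n$.*

*(b) A problem satisfies (H1)–(H3), and every spline of degree $\nu$ has $L^2$ error at least $c_\nu n^{-1/2}$.*

*(c) A problem with polynomial data satisfies (H1)–(H4), but if its constraints are imposed on $U_n$ for all $t$, then every local minimum has $L^2$ error at least $\frac12n^{-1/2}$.*

PROOF. Below, a constraint $z\ge|\psi|$ stands for the two inequalities $z\ge\pm\psi$. In each example, increasing the variables $z$, and in (a) also slightly increasing $y$, makes all linearized constraints uniformly strict. Thus (H2) holds.

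(a) For $w>0$ let
$$\phi(w):=\gamma w(1+\log^2w)^{-1/8}\sin\log w,$$
and put $\phi(0):=0$. Choose $\gamma>0$ so that $|\phi'|\le\frac12$. Both $\phi'(w)$ and $w\phi''(w)$ tend to $0$ as $w\downarrow0$, so $y\mapsto\phi(y^2)$ is $C^2$. Minimize $\int\sum_{i=1}^rz_i\,dt$ subject to
$$y_i\ge0,\qquad z_1\ge|y_1^2-t|,\qquad z_{i+1}\ge|y_{i+1}^2-\phi(y_i^2)|\quad(i<r).$$

Define $\bar w_1:=t$, $\bar z_1:=0$, $\bar w_{i+1}:=\phi(\bar w_i)_+$, $\bar z_{i+1}:=(-\phi(\bar w_i))_+$, and $\bar y_i:=\sqrt{\bar w_i}$. For a feasible point put $\lambda_i:=|y_i^2-\bar w_i|\ge(y_i-\bar y_i)^2$, and $\lambda_0:=0$. Then
$$z_i-\bar z_i\ge\lambda_i-\tfrac12\lambda_{i-1}.$$
So $Y:=\sum(z_i-\bar z_i)$ satisfies $Y\ge\frac12\sum\lambda_i$ and $\sum|z_i-\bar z_i|\le3Y$. This proves (H3).

Let $Z_j:=[e^{-2\pi j},e^{1-2\pi j}]$. For large $j$, the function $\phi$ vanishes at the left end of $Z_j$, satisfies $\phi'\ge cj^{-1/4}$ on $Z_j$, and maps $Z_j$ onto an interval containing $[0,e^{-7j}]$. Put
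$$N:=\lfloor(\log n)/(4^{r+1}\pi)\rfloor,\qquad \ell:=\exp(-2\pi4^rN)\ge n^{-1/2}.$$
Choose integers $j_i\in[4^iN,\,2\cdot4^iN]$ for $1\le i<r$. Then $Z_{j_{i+1}}\subset\phi(Z_{j_i})$ for $i<r-1$, and $[0,\ell]\subset\phi(Z_{j_{r-1}})$ if $r>1$.

Hence each choice gives an interval $[s,s']$ on which $\bar w_i\in Z_{j_i}$ for $i<r$, while $\bar w_r$ increases from $0$ to $\ell$ with
$$cN^{-(r-1)/4}\le\bar w_r'\le1.$$
These intervals are disjoint, and there are at least $N^{r-1}$ of them. Each contains at least $\sqrt n-2$ cells, and on it
$$(\bar y_r')^2\ge cN^{-(r-1)/2}/(t-s).$$

On a cell where $\bar y_r'\ge\mu>0$, the squared $L^2$ distance of $\bar y_r$ from the constants is at least $\mu^2h^3/12$. Each interval therefore contributes at least $cN^{-(r-1)/2}h^2\log n$ to the squared error. Summing gives the first claim.

For $r=1$ we have $\bar y_1=\sqrt t$. By scaling, its $L^2(0,h)$ distance from polynomials of degree $\nu$ is $c_\nu h$.

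(b) This adapts Whitney's idea of a function that is not constant on a curve of critical points [15]. By Assouad's embedding theorem [1], some Euclidean space contains a curve $\gamma$ with
$$C^{-1}|s-t|\le|\gamma(s)-\gamma(t)|^2\le C|s-t|\qquad(s,t\in[0,1]).\tag{15}$$
Let $\Omega$ be its image. The values $W(\gamma(t)):=t$ and $\nabla W(\gamma(t)):=0$ satisfy $|W(a)-W(b)|\le C|a-b|^2$ on $\Omega$. So Whitney's extension theorem extends $W$ to a $C^{1,1}$ function.

Let $\psi$ be the square of the regularized distance to $\Omega$. It is $C^{1,1}$ and comparable to $\operatorname{dist}(\cdot,\Omega)^2$. (For both constructions see [12, Chapter VI].) Minimize $\int(z+\psi(y))\,dt$ subject to $z\ge|W(y)-t|$.

If $\gamma(s)$ is a point of $\Omega$ nearest to $y$, then $|W(y)-s|\le C\psi(y)$. So, at feasible points,
$$|y-\gamma(t)|^2\le C(\psi(y)+|s-t|)\le C(\psi(y)+z).$$
Thus (H3) holds at $\bar u=(\gamma,0)$.

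The rescaled arcs $\sigma\mapsto h^{-1/2}(\gamma(s+h\sigma)-\gamma(s))$, $0\le\sigma\le1$, all start at $0$ and satisfy (15). The curves with these two properties form a compact set in the uniform norm, and none is a polynomial. Their $L^2$ distance from polynomials of degree $\nu$ is therefore bounded below. Each cell thus contributes at least $c_\nu^2h^2$ to the squared error.

(c) Minimize $\int z\,dt$, over $(\xi,y,z)$, subject to
$$z\ge y^2,\qquad z+y^2\ge|\xi-t|.$$
Feasibility gives $3z\ge y^2+|\xi-t|$, so (H3) holds at $(t,0,0)$. If the constraints hold throughout $I_j$, the problem on that cell is to minimize
$$\max\{y^2,\ |\xi-t_j|+h/2-y^2\}.$$
When $y^2<h/4$, a small increase in $|y|$ lowers this value. So every local minimum has $|y|\ge\frac12\sqrt h$ on each cell. ∎

REMARKS. Part (a) answers the question of [5] about splines for this class of problems. On uniform meshes, no fixed degree raises the worst-case $L^2$ exponent above $1$, and step-functions already attain every smaller exponent. Part (b) shows that the passage from exponent $1/2$ to exponent $1-\epsilon$ occurs between $C^{1,1}$ and $C^2$ data.

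The dimension in (a) grows with $r$. It remains open whether $n^\epsilon$ in Theorem 1 can be replaced by a power of $\log n$ that depends on the problem.
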